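# Benign Autoencoders Need Bregman Losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** A benign autoencoder maximizes a quality score of its output, subject to the decoder minimizing a reconstruction loss. Under the squared loss, its output is known to lie on a manifold whose dimension is controlled by the Hessian of the score and can be zero. We prove that this fails for an open and dense class of smooth pixelwise losses. For such a loss and any data with a density on $[0,1]^L$, the output of every optimal autoencoder has Hausdorff dimension at least $L/2$, provided that the partial derivatives of the score do not vanish. Under a uniform version of the hypotheses, any autoencoder with $K$ codewords falls short of the optimum by at least order $LK^{-4/L}$. An explicit example, arbitrarily close to the squared loss, attains both bounds. For the log-cosh loss, at most $2^L$ inputs share an output, and the optimal latent dimension can jump from $0$ to $L$.

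## 1 Introduction

Why should a good generative model have a narrow bottleneck? Malamud, Xu, and Didisheim (2022) give an answer that does not require the data to be low-dimensional. Their encoder maximizes the expected value of a score $W$ of the output, and their decoder minimizes the mean squared reconstruction error. They call the solution a *benign autoencoder*. They show that its output lies, locally, on a Lipschitz manifold whose dimension is at most the number of non-negative eigenvalues of the Hessian of $W$. This *compressibility dimension* need not grow with the dimension $L$ of the data.

Autoencoders are trained with many other losses. The same paper formulates the problem for general losses and derives existence and first order conditions for them. Its dimension bound, however, is obtained only for decoders that are conditional expectations. We determine how far that bound can be extended among smooth pixelwise losses.

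The answer depends on one function, the *twist* of the loss. It vanishes identically exactly for Bregman divergences, up to a change of the intensity scale. For an open and dense class of losses it vanishes only to finite order, and we prove the following.

* **Dimension.** If no partial derivative of the score vanishes, every optimal autoencoder keeps at least half of the dimensions, however concave the score is (Theorem 4.1).
* **Instability.** Adding a linear function to $W$ does not change the solutions under the squared loss. After almost any such addition, the bound $L/2$ applies to all sufficiently nearby losses in our class, whatever the score and the data density (Corollary 4.2).
* **Information.** If the twist is nowhere zero, coming within $\varepsilon$ of the optimum requires about $\frac L4\log(1/\varepsilon)$ nats of information in the code (Theorem 4.3).
* **Sharpness.** One explicit example attains both constants, $1/2$ and $1/4$ (Theorem 5.1).
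* **Smoothed $\ell_1$ losses.** For the log-cosh and Charbonnier losses, only finitely many inputs share an output (Theorem 5.2).

As an illustration, let the data be uniform on $[0,1]^L$ and let
$$W(a)=-\sum_{i=1}^L(a_i-2)^2.\tag{1}$$
Under the squared loss a single codeword is optimal, by Jensen's inequality. Now replace $z^2/2$ by $\tau^{-2}\log\cosh(\tau z)$, with $\tau>0$ as small as one likes. Then the output of every optimal autoencoder has a density on $\mathbb R^L$.

## 2 Background

The optimal autoencoder problem is a Bayesian persuasion problem (Kamenica and Gentzkow, 2011). Its geometry has been studied mostly when the decoder is a conditional mean. See Rayo and Segal (2010), Kramkov and Xu (2022), Dworczak and Kolotilin (2024), and Kleiner, Moldovanu, Strack, and Whitmeyer (2024). The dimension bounds in this setting originate in Malamud, Cieslak, and Schrimpf (2021) and Malamud and Schrimpf (2021).

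The closest work on other decoders is Kolotilin, Corrao, and Wolitzky (2023). For a one-dimensional state and action, they show that under a *twist condition* every optimal signal pools at most two states. They also show that disclosing nothing is generically suboptimal. We borrow their term and two of their ideas: a pool satisfies an equation obtained by differentiating the Lagrange multiplier, and a pool that violates it can be split at a profit. The log-cosh case of Theorem 5.2(i) with $L=1$ follows from their work.

For $L$-dimensional actions, Kolotilin, Corrao, and Wolitzky (2022, footnote 13) observe that posteriors with $L+1$ points suffice. This holds for the squared loss as well. It does not restrict the output, because many codes can share one output. To our knowledge, no lower bound on the dimension of the output, or on the information in a nearly optimal code, was known for general non-Bregman losses in several dimensions.

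Persuasion with few messages or limited information is studied by Aybas and Turkel (2019) and Le Treust and Tomala (2019). Strano et al. (2026) compare the rate-distortion curves of different reconstruction losses, in a setting where the encoder and the decoder share one objective.

Two further ingredients are classical. Passing from oscillatory integrals to volumes of sublevel sets is standard in harmonic analysis (Carbery, Christ, and Wright, 1999). The step from volume to entropy follows the lower bound of Shannon (1959).

## 3 Preliminaries on Reconstruction Losses

The data $X$ takes values in $Q=[0,1]^L$. Throughout, its law $p$ has a density, also denoted by $p$.

The loss from reconstructing $x$ as $a$ is $\sum_i\ell(a_i,x_i)$, where $\ell\in C^\infty([0,1]^2)$. We write
$$\psi=-\partial_a\ell,\qquad \chi=\partial_a^2\ell=-\partial_a\psi,$$
and always assume that, on the closed square,
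$$\psi(x,x)=0,\qquad \partial_x\psi>0,\qquad \chi>0.\tag{2}$$
For example, (2) holds for a *residual loss* $\ell(a,x)=\rho(x-a)$ with $\rho'(0)=0$ and $\rho''>0$.

For a probability measure $\pi$ on $Q$, the expected loss has a unique minimizer $\mathcal D(\pi)\in Q$. It is the solution $a$ of
$$\int\psi(a_i,x_i)\,d\pi(x)=0,\qquad i=1,\dots,L.\tag{3}$$

A *code* is a random variable $Z$, with values in a standard Borel space, jointly distributed with $X$. The encoder may thus be probabilistic. It is deterministic if $Z=\mathcal E(X)$. We write $\pi_Z$ for the conditional law of $X$ given $Z$. The *output* of the autoencoder is $A=\mathcal D(\pi_Z)$.

Let $\mu$ be the law of $A$, and let $p_a$ be the conditional law of $X$ given $A=a$. The set $Pool(a)=\operatorname{supp}p_a$ consists of the inputs that are compressed to the output $a$.

## 4 Optimal Encoders for General Reconstruction Losses

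**Definition 1 (Optimal autoencoder).** Let $W\in C^2(Q)$ be a score, and let $V=\sup_Z\mathbb E[W(A)]$. The *regret* of an autoencoder is $V-\mathbb E[W(A)]$. An autoencoder is *optimal* if its regret is zero.

Optimal autoencoders exist (Appendix B).

**Definition 2 (Twisted loss).** The *twist* of the loss is
$$\omega(a,x)=\partial_a\partial_x\log\partial_x\psi(a,x).$$
The loss is *twisted* if, for every $a$, the function $\omega(a,\cdot)$ has no zero of infinite order. It is *strictly twisted* if $\omega$ has no zero.

### 4.1 Examples

**Bregman Losses.** We have $\omega\equiv0$ if and only if $\psi(a,x)=\alpha(a)(g(x)-g(a))$ with $\alpha>0$ and $g'>0$. Up to a function of $x$, the loss is then a Bregman divergence between $g(x)$ and $g(a)$. Equation (3) becomes $g(A_i)=\mathbb E[g(X_i)\mid Z]$; compare Banerjee, Guo, and Wang (2005). This is the case treated by Malamud, Xu, and Didisheim (2022). For $c>g(1)$, the score $-\sum_i(g(a_i)-c)^2$ has non-vanishing partial derivatives, and a single codeword is optimal for every $p$.

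**Analytic Residual Losses.** For a residual loss, $\omega=-(\log\rho'')''(x-a)$. If $\rho$ is real analytic on $[-1,1]$, there are only two possibilities. Either $\rho''(z)=Ce^{bz}$, which gives the squared and LINEX losses, or the loss is twisted. Among these losses, therefore, the conclusion of Theorem 4.1 below holds *if and only if* the loss is not Bregman.

**Smoothed $\ell_1$ Losses.** For $\tau>0$, the log-cosh and Charbonnier (pseudo-Huber) losses are given by
$$\rho(z)=\tau^{-2}\log\cosh(\tau z),\qquad \rho(z)=\tau^{-2}\big(\sqrt{1+\tau^2z^2}-1\big).$$
In both cases $\rho\to z^2/2$ as $\tau\to0$, and $\tau\rho\to|z|$ as $\tau\to\infty$. Both are twisted for every $\tau$. The first is strictly twisted, since $\omega=2\tau^2/\cosh^2(\tau z)$.

**Generic Losses.** Twisted losses are open and dense, in the $C^\infty$ topology, among losses satisfying (2). They are open because, by compactness, finitely many $x$-derivatives of $\omega$ have no common zero.

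For density, take a small polynomial $P$ of degree at most two. Multiply $\partial_x\psi$ by $\exp(a\int_0^xP)$, and recover $\psi$ and $\ell$ by integrating from the diagonal. The new twist is $\omega+P$. If it vanishes to third order in $x$ at some point, then $-P$ is the second order Taylor polynomial of $\omega(a,\cdot)$ there. Such $P$ form a smooth image of the square in $\mathbb R^3$, which is a null set.

### 4.2 Lower Bounds

For $1\le k\le L$, let $\Omega_k$ be the set of $a\in Q$ at which at least $k$ of the partial derivatives $\partial_iW(a)$ are non-zero. We write $\mathcal H^s$ for the $s$-dimensional Hausdorff measure. Our main result is the following.

**Theorem 4.1.** *Let the loss be twisted. For every optimal autoencoder, every $1\le k\le L$, and every Borel set $S$,*
$$\mathcal H^{k/2}(S)=0\quad\Longrightarrow\quad\mathbb P(A\in S\cap\Omega_k)=0.$$
*In particular, if $\mathbb P(A\in\Omega_L)>0$, then every Borel set that contains $A$ almost surely has Hausdorff dimension at least $L/2$.*

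The Hessian of $W$ plays no role. An optimal autoencoder with a Lipschitz decoder on a latent space $\mathbb R^\nu$ can exist only if, at almost every output, all but at most $2\nu$ partial derivatives of the score vanish exactly. Near the squared loss this is an exceptional situation.

**Corollary 4.2.** *Fix $W$ and $p$, and put $W_\theta(a)=W(a)+\theta\cdot a$. Under the squared loss, all the scores $W_\theta$ have the same optimal autoencoders. There is a countable set $\Theta\subset\mathbb R$ such that, for every $\theta\in(\mathbb R\setminus\Theta)^L$ and $\varepsilon>0$, some $\delta>0$ has the following property.*

*For every twisted loss with $\sup|\psi(a,x)-(x-a)|<\delta$, every optimal autoencoder for $W_\theta$ satisfies $\mathbb P(A\in S)\le\varepsilon$ for all Borel sets $S$ with $\mathcal H^{L/2}(S)=0$.*

The next theorem applies to all autoencoders, optimal or not. We write $h$ for differential entropy and $I(X;Z)$ for mutual information, both in nats.

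**Theorem 4.3.** *Let the loss be strictly twisted, and let $h(X)>-\infty$. Suppose that, at every point of $Q$, the Hessian of $W$ has operator norm at most $\Lambda$, and at least $k\geq1$ partial derivatives of $W$ have absolute value at least $\gamma>0$. Then every autoencoder satisfies*
$$V-\mathbb E[W(A)]\ \ge\ c\,k\,\exp\Big(\frac4k\big(h(X)-I(X;Z)\big)\Big),$$
*where $c>0$ depends only on $\ell$, $\gamma$, and $\Lambda$. In particular, with at most $K$ codewords the regret is at least $c\,k\,e^{4h(X)/k}K^{-4/k}$.*

The constant does not depend on $L$, $k$, or $p$. For uniform data, the score (1), and the log-cosh loss, a regret of $\varepsilon$ per pixel requires at least $(c/\varepsilon)^{L/4}$ codewords. Under the squared loss it requires one.

The mechanism is as follows. When a pool is split in two, the output of each half moves by an amount inversely proportional to the average of $\chi$ over that half. The encoder can arrange for the half with the smaller average to move uphill. This is profitable unless each $\chi(a_i,x_i)$ is tied to the $\psi(a_j,x_j)$ by linear relations on the pool. For a Bregman loss these relations hold identically. For a twisted loss the planar curves $x\mapsto(\psi,\chi)$ bend, and each relation removes at least half a dimension from the pool.

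## 5 Sharpness and Explicit Losses

### 5.1 An Autoencoder That Keeps Exactly Half

**Theorem 5.1.** *For every $\delta>0$ there is a strictly twisted, analytic residual loss with $\sup|\psi(a,x)-(x-a)|<\delta$ and the following property. For every $L$ there are a uniform distribution $p$ on a convex polytope and an analytic score with $\Omega_L=Q$ such that:*

*(i) some optimal autoencoder has its output in a linear subspace of dimension $\lceil L/2\rceil$;*

*(ii) for even $L$ and all $K\ge1$, the least regret with at most $K$ codewords lies between $cLK^{-4/L}$ and $CLK^{-4/L}$, where $c,C>0$ depend only on the loss.*

For even $L$, the optimal encoder simply averages the pixels in pairs.

### 5.2 Smoothed $\ell_1$ Losses

For the two standard smoothings of $\ell_1$, even less compression is possible.

**Theorem 5.2.** *Let the loss be log-cosh or Charbonnier, with any $\tau>0$, and suppose that $\Omega_L=Q$. Every optimal autoencoder has the following properties.*

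*(i) For $\mu$-almost every $a$, $Pool(a)$ has at most $2^L$ points for log-cosh, and at most $6^L$ points for Charbonnier.*

*(ii) Suppose that $Z=\mathcal E(X)\in\mathbb R^d$, where $\mathcal E$ is $C^1$ on some non-empty open set on which $p>0$. Then $d\ge L$.*

*(iii) If the loss is log-cosh, the pixels are independent, and $W(a)=\sum_iW_i(a_i)$, then $A$ has a density on $\mathbb R^L$.*

*The bound $2^L$ is attained for uniform data and the score (1).*

Thus an optimal log-cosh autoencoder discards at most one bit per pixel. Part (ii) covers neural encoders with smooth or ReLU activations and assumes nothing about the decoder.

## 6 Discussion

**Limitations.** Our losses are smooth and pixelwise. The unsmoothed $\ell_1$ loss and perceptual losses are not covered. Some condition on the gradient of the score is necessary, since one codeword is optimal whenever $\mathcal D(p)$ maximizes $W$. The value $V$ is continuous in the loss, so the constant in Theorem 4.3 must tend to zero as the loss approaches the squared loss. For log-cosh with dependent pixels, we do not know whether the output always has dimension $L$.

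**Conclusion.** A compressibility dimension that is independent of $L$ is a feature of decoders that are conditional expectations. For a generic smooth pixelwise loss and a score that responds to every pixel, an optimal autoencoder reduces the dimension by a factor of at most two. This factor is attained.

---

# Appendix

## A Organization of the Proofs

* Appendix B shows that the inputs whose output is within $\eta$ of a typical point satisfy a common system of equations, up to an average error $O(\eta)$.
* Appendix C bounds the volume of the approximate solutions of such systems.
* Appendix D combines the two to prove Theorem 4.1 and Corollary 4.2.
* Appendix E proves Theorem 4.3 by splitting posteriors repeatedly.
* Appendices F and G prove Theorems 5.1 and 5.2.

We fix $\kappa\ge1$ with $\kappa^{-1}\le\chi\le\kappa$ and $|\partial_a\chi|\le\kappa$, and write $\Psi(a,x)=(\psi(a_i,x_i))_{i=1}^L$. We use the differentiation theorems of Rademacher, Alexandrov, and Besicovitch in their standard forms (Evans and Gariepy, 2015).

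## B Prices and First Order Conditions

### B.1 Prices

**Proposition B.1** (Dworczak and Kolotilin, 2024, Corollary 2). *Let $w$ be a function on the probability measures on $Q$ that is Lipschitz for the $1$-Wasserstein distance. Then $\sup_Z\mathbb E[w(\pi_Z)]$ is attained. It equals $\int u\,dp$ for some Lipschitz function $u$ on $Q$ such that $\int u\,d\pi\ge w(\pi)$ for all $\pi$.*

By (3) and $\chi\ge\kappa^{-1}$,
$$|\mathcal D_i(\pi)-\mathcal D_i(\pi')|\le\kappa\Big|\int\psi(\mathcal D_i(\pi),x_i)\,d(\pi'-\pi)\Big|.$$
Hence the proposition applies to $w=W\circ\mathcal D$. We call such a function $u$ a *price*. It satisfies
$$\Delta(\pi):=\int u\,d\pi-W(\mathcal D(\pi))\ge0,\qquad V-\mathbb E[W(A)]=\mathbb E[\Delta(\pi_Z)].\tag{4}$$

**Independent blocks.** Suppose that the coordinates split into independent blocks and that $W$ is a sum of scores of the blocks. The decoder acts coordinatewise, so the sum of prices for the blocks satisfies the inequality in (4). Encoding the blocks independently and optimally gives $\mathbb E[\Delta(\pi_Z)]=0$. This autoencoder is therefore optimal, and the sum is a price.

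### B.2 Multipliers

For $n\ge3$, let $Q_n=[1/n,1-1/n]^L$.

**Lemma B.2.** *For each $b$ in the interior of $Q$ there is $\lambda(b)\in\mathbb R^L$ such that*
$$f_b(x):=W(b)+\lambda(b)\cdot\Psi(b,x)\le u(x)\qquad\text{for all }x\in Q.$$
*Any such choice of $\lambda$ is bounded on each $Q_n$.*

*Proof.* The map $\Psi(b,\cdot)$ sends $Q$ onto a box with $0$ in its interior. On this box, the function
$$\varphi(y)=\min\Big\{\int u\,d\pi:\ \int\Psi(b,\cdot)\,d\pi=y\Big\}$$
is finite and convex. By (4), $\varphi(0)\ge W(b)$. Let $\lambda(b)$ be a subgradient at $0$. Then $u(x)\ge\varphi(\Psi(b,x))\ge f_b(x)$.

For boundedness, take $x_i\in\{0,1\}$ and $x_j=b_j$ for $j\neq i$. This shows that $\lambda_i(b)\psi(b_i,0)$ and $\lambda_i(b)\psi(b_i,1)$ are at most $\max u-\min W$. On $Q_n$, the factors $\psi(b_i,0)<0<\psi(b_i,1)$ are bounded away from zero. ∎

Fix any price $u$, any such $\lambda$, and any optimal autoencoder. No measurability of $\lambda$ will be needed.

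The functions $f_b$, $b\in Q_n$, are bounded in $C^2(Q)$. Hence $u_n=\sup_{b\in Q_n}f_b$ is continuous and semiconvex, and $u_n\le u$. Define the closed sets
$$G_{n,N}=\big\{x\in Q_N:\ u_n(x+e)+u_n(x-e)-2u_n(x)\le N|e|^2\ \text{ for all }|e|\le1/N\big\}.$$
By Alexandrov's theorem, they increase with $N$ to a set of full Lebesgue measure in $Q$.

Call $a$ *regular* if the following hold:

* $a$ is interior to $Q$, $\mathcal D(p_a)=a$, and $\Delta(p_a)=0$;
* for every $n$ there is $N$ with $p_a(G_{n,N})\ge1/2$.

Then $\mu$-almost every $a$ is regular. Indeed, conditioning (3) on $A$ gives $\mathcal D(p_a)=a$. The non-negative quantity $\Delta(p_a)$ has mean $V-\mathbb E[W(A)]=0$. If $a_i\in\{0,1\}$, then (3) forces $x_i=a_i$ for $p_a$-almost every $x$, and $p$ does not charge the boundary. The second condition holds because $p=\int p_a\,d\mu(a)$ is absolutely continuous.

For regular $a$ we have $\int(u-f_a)\,dp_a=\Delta(p_a)=0$. Therefore
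$$u=f_a\quad\text{on }Pool(a).\tag{5}$$
Put $\bar\chi_i(a)=\int\chi(a_i,x_i)\,dp_a$.

**Lemma B.3.** *Let $a$ be regular. Then $\partial_iW(a)=\lambda_i(a)\bar\chi_i(a)$ for all $i$. Moreover, there is $C_a$ such that $|\lambda(b)-\lambda(a)|\le C_a|b-a|$ for all $b$ near $a$.*

*Proof.* For $b\in Q_n$, Taylor's formula and (3) give
$$
\begin{aligned}
0\le\int(u-f_b)\,dp_a&=W(a)-W(b)-\lambda(b)\cdot\int\Psi(b,x)\,dp_a\\
&=\sum_i\big(\partial_iW(a)-\lambda_i(b)\bar\chi_i(a)\big)(a_i-b_i)+O(|a-b|^2).
\end{aligned}\tag{6}
$$
The implied constant is uniform over regular $a$ and $b\in Q_n$.

Choose $n$ with $a$ interior to $Q_n$, and $N$ with $p_a(G_{n,N})\ge1/2$. Let $x\in G_{n,N}\cap Pool(a)$. By (5), $u_n(x)=f_a(x)=u(x)$. Hence, for $b\in Q_n$ and $|e|\le1/N$,
$$f_b(x+e)+f_a(x-e)-2f_a(x)\le N|e|^2.$$
With $g=\nabla f_b(x)-\nabla f_a(x)$, this gives
$$g\cdot e\le(u-f_b)(x)+C_1|e|^2.$$
The vector $g$ is bounded uniformly in $b$ and $x$. So we may take $e=g/C_2$ for a large constant $C_2\ge2C_1$, and obtain $|g|^2\le2C_2(u-f_b)(x)$.

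On the other hand,
$$g_i=(\lambda_i(b)-\lambda_i(a))\,\partial_x\psi(a_i,x_i)+O(|a-b|),$$
and $\partial_x\psi$ is bounded away from zero. Integrating over $G_{n,N}$ yields
$$|\lambda(b)-\lambda(a)|^2\le C\int(u-f_b)\,dp_a+C|a-b|^2.\tag{7}$$

By (6) and (7), $\lambda$ is continuous at $a$. Take $b=a\pm te_i$ in (6), where $e_i$ is the $i$-th basis vector, divide by $t$, and let $t\downarrow0$. This gives $\partial_iW(a)=\lambda_i(a)\bar\chi_i(a)$. Substituting this identity in (6), we get
$$\int(u-f_b)\,dp_a\le C\big(|\lambda(a)-\lambda(b)|\,|a-b|+|a-b|^2\big),\tag{8}$$
again uniformly over regular $a$ and $b\in Q_n$. Together, (7) and (8) give the Lipschitz bound. ∎

### B.3 The Pool Equation

**Proposition B.4.** *Let $a$ be regular and $\partial_iW(a)\ne0$. For small $\eta>0$, define*
$$B^\eta_{ij}=\frac{\lambda_j(a+\eta e_i)-\lambda_j(a)}{\eta\,\lambda_i(a)},\qquad F_i^\eta(x)=\chi(a_i,x_i)-\bar\chi_i(a)-\sum_jB^\eta_{ij}\,\psi(a_j,x_j).$$
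*There is $C$ such that, for all small $\eta$ and all regular $a'$ with $|a'-a|\le\eta$,*
$$\int|F_i^\eta|\,dp_{a'}\le C\eta.\tag{9}$$
*Furthermore, there are numbers $B_{ij}$ such that*
$$\chi(a_i,x_i)=\bar\chi_i(a)+\sum_jB_{ij}\,\psi(a_j,x_j)\qquad\text{for all }x\in Pool(a).\tag{10}$$

*Proof.* By Lemma B.3, $\lambda_i(a)\ne0$ and the $B_{ij}^\eta$ are bounded. If $|b-a|\le\eta$, then $|a'-b|\le2\eta$ and $|\lambda(a')-\lambda(b)|\le2C_a\eta$. So (8), applied at $a'$, gives $\int|u-f_b|\,dp_{a'}\le C\eta^2$. Using this for $b=a$ and $b=a+\eta e_i$, we find
$$\int|f_{a+\eta e_i}-f_a|\,dp_{a'}\le C\eta^2.$$
By Taylor's formula and Lemma B.3, uniformly in $x$,
$$
\begin{aligned}
f_{a+\eta e_i}(x)-f_a(x)&=\eta\,\partial_iW(a)-\eta\lambda_i(a)\chi(a_i,x_i)+\big(\lambda(a+\eta e_i)-\lambda(a)\big)\cdot\Psi(a,x)+O(\eta^2)\\
&=-\eta\lambda_i(a)F_i^\eta(x)+O(\eta^2).
\end{aligned}
$$
This proves (9).

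Now take $a'=a$ and let $\eta\to0$ along a sequence on which the $B^\eta_{ij}$ converge. Then (10) holds $p_a$-almost everywhere. By continuity it holds on $Pool(a)$. ∎

## C Sublevel Sets

We use van der Corput's lemma in the following form (Stein, 1993, Chapter VIII, §1.2). Let $\phi$ be smooth and real on an interval. Suppose that $|\phi^{(r)}|\ge t$, where either $r=2$, or $r=1$ and $\phi'$ is monotone. Then, for smooth $g$ and an absolute constant $C$,
$$\Big|\int e^{\mathrm i\phi}g\Big|\le Ct^{-1/r}\big(\|g\|_\infty+\|g'\|_1\big).$$

**Lemma C.1.** *Suppose that $|\omega(a,\cdot)|\ge\omega_0>0$ on an interval $R\subset[0,1]$. Then, for all $(\xi,\zeta)\ne0$,*
$$\Big|\int_Re^{\mathrm i(\xi\psi(a,x)+\zeta\chi(a,x))}dx\Big|\le C(|\xi|+|\zeta|)^{-1/2},$$
*where $C$ depends only on $\ell$ and $\omega_0$.*

*Proof.* Substitute $y=\psi(a,x)$ and write $\chi(a,x)=H(y)$. The Jacobian is bounded in $C^1$, and
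$$H'=-\partial_a\log\partial_x\psi,\qquad H''=-\omega/\partial_x\psi.$$
The phase is $\phi(y)=\xi y+\zeta H(y)$, so $\phi'$ is monotone. Put $t=\max(|\xi|,|\zeta|)$ and $N=1+\sup|H'|$.

If $|\zeta|\ge t/(2N)$, then $|\phi''|\ge ct$, and the integral is $O(t^{-1/2})$. Otherwise $t=|\xi|$ and $|\phi'|\ge t/2$. The integral is then $O(\min(1,t^{-1}))$, which is $O(t^{-1/2})$. ∎

The next bound is uniform in the matrix $B$ that couples the coordinates.

**Lemma C.2.** *Let $R=\prod_jR_j\subset Q$ be a box and $J\subset\{1,\dots,L\}$. Let $U_i$ $(i\in J)$ and $V_j$ $(1\le j\le L)$ be real measurable functions of one variable such that*
$$\Big|\int_{R_i}e^{\mathrm i(\xi U_i+\zeta V_i)}\Big|\le C_0|\xi|^{-1/2}\qquad(i\in J,\ \xi\ne0,\ \zeta\in\mathbb R).$$
*For arbitrary real $c_i$ and $B_{ij}$, put $F_i(x)=U_i(x_i)-c_i-\sum_jB_{ij}V_j(x_j)$. Then, for every $\eta>0$,*
$$\int_R\exp\Big(-\frac1\eta\sum_{i\in J}|F_i|\Big)dx\ \le\ (2C_0^2\eta)^{|J|/2}\prod_{j\notin J}|R_j|.$$

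*Proof.* Let $\xi_i$, $i\in J$, be independent standard Cauchy variables. Then $\mathbb E[e^{\mathrm i\xi_it}]=e^{-|t|}$ and $\mathbb E|\xi_i|^{-1/2}=\sqrt2$. The left side equals
$$\mathbb E\int_R\exp\Big(\frac{\mathrm i}\eta\sum_{i\in J}\xi_iF_i(x)\Big)dx.$$
Put $\zeta_j=-\sum_{i\in J}\xi_iB_{ij}$. Up to an additive constant,
$$\sum_{i\in J}\xi_iF_i(x)=\sum_{i\in J}\xi_iU_i(x_i)+\sum_j\zeta_jV_j(x_j).$$
So the inner integral factors over the coordinates. The factor for $i\in J$ has modulus at most $C_0(\eta/|\xi_i|)^{1/2}$. The factor for $j\notin J$ has modulus at most $|R_j|$. Taking expectations gives the claim. ∎

## D The Dimension of the Output

*Proof of Theorem 4.1.* Fix a set $J$ of $k$ indices, and let $\Omega$ be the set where $\partial_iW\ne0$ for all $i\in J$. Write $B_\eta(a)$ for the closed ball. We will show that
$$\limsup_{\eta\to0}\ \eta^{-k/2}\mu(B_\eta(a))<\infty\qquad\text{for $\mu$-almost every }a\in\Omega.\tag{11}$$

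This suffices. By (11), almost all of $\Omega$ is a countable union of sets on which $\mu(B_\eta(a))\le N\eta^{k/2}$ for all $\eta<1/N$. By the definition of Hausdorff measure, each of these sets meets an $\mathcal H^{k/2}$-null set in a $\mu$-null set. Finally, $\Omega_k$ is a finite union of sets $\Omega$.

*Step 1: a countable cover.* The set $\{\omega\ne0\}$ is a countable union of closed rectangles. A zero of $\omega(a,\cdot)$ of order $r$ lies in the set $\{\partial_x^{r-1}\omega=0,\ \partial_x^r\omega\ne0\}$. By the implicit function theorem, this set is covered by countably many Lipschitz graphs $\{x=g(a)\}$.

Thus $[0,1]^2$ is covered by countably many sets $\Gamma$, each of which is a Lipschitz graph or a closed rectangle free of zeros of $\omega$. Consequently, $Q\times Q$ is covered by the countably many sets
$$E=\{(a,x):\ p(x)\le n,\ (a_i,x_i)\in\Gamma_i\text{ for all }i\in J\}.$$

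Put $m_E(a)=p_a\{x:(a,x)\in E\}$. By Besicovitch's theorem, $\mu$-almost every $a\in\Omega$ is regular and admits a set $E$ with
$$\lim_{\eta\to0}\mathbb P\big((A,X)\in E\ \big|\ A\in B_\eta(a)\big)=m_E(a)>0.$$
Fix such $a$ and $E$. The constants below may depend on them, but not on $\eta$.

*Step 2: from mass to volume.* Let $J_0$ be the set of $i\in J$ for which $\Gamma_i$ is a graph, and let $J_1=J\setminus J_0$. If $A\in B_\eta(a)$ and $(A,X)\in E$, then $X$ lies in a box $R$ with the following sides.

* For $i\in J_0$, the side $R_i$ has length $O(\eta)$.
* For $i\in J_1$, the side $R_i$ is the $x$-side of the rectangle $\Gamma_i$. Since $m_E(a)>0$, the function $\omega(a_i,\cdot)$ has no zero on $R_i$.
* For $i\notin J$, the side $R_i$ is $[0,1]$.

By (9), $\mathbb E\big[\sum_{i\in J_1}|F_i^\eta(X)|\ \big|\ A\in B_\eta(a)\big]\le C\eta$. By Markov's inequality, for a large $C'$ and all small $\eta$, the event
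$$\Big\{A\in B_\eta(a),\quad(A,X)\in E,\quad\sum_{i\in J_1}|F_i^\eta(X)|\le C'\eta\Big\}$$
has probability at least $\frac12m_E(a)\,\mu(B_\eta(a))$. On this event $p(X)\le n$. Therefore
$$\mu(B_\eta(a))\le\frac{2n}{m_E(a)}\operatorname{Leb}\Big\{x\in R:\ \sum_{i\in J_1}|F_i^\eta(x)|\le C'\eta\Big\}.\tag{12}$$

*Step 3: the volume.* Apply Lemma C.2 with the index set $J_1$, with $U_i=\chi(a_i,\cdot)$, and with $V_j=\psi(a_j,\cdot)$. Its hypothesis holds by Lemma C.1. The volume in (12) is at most
$$e^{C'}\int_R\exp\Big(-\frac1\eta\sum_{i\in J_1}|F_i^\eta|\Big)dx\le C\eta^{|J_1|/2+|J_0|}\le C\eta^{k/2}.$$
This proves (11). ∎

*Proof of Corollary 4.2.* Under the squared loss, $\mathbb E[A]=\mathbb E[X]$ for every autoencoder. This gives the first claim.

Let $u$ be a price for $W$ and the squared loss, for which $\psi=x-a$ and $\chi=1$. By Rademacher's theorem, $X$ is almost surely an interior point at which $u$ is differentiable. By (5) and Lemma B.3, every optimal autoencoder satisfies
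$$\nabla u(X)=\lambda(A)=\nabla W(A)\quad\text{almost surely}.$$
Let $\Theta$ be the countable set of $t$ such that $\mathbb P(\partial_iu(X)=-t)>0$ for some $i$. Fix $\theta\in(\mathbb R\setminus\Theta)^L$, and let $O$ be the relatively open subset of $Q$ where no partial derivative of $W_\theta$ vanishes. Then $\mathbb P(A\in O)=1$ for every autoencoder that is optimal under the squared loss.

By Theorem 4.1, it suffices to prove that $\mathbb P(A\in O)\ge1-\varepsilon$ when $\delta$ is small. Suppose not. Then there are losses with $\delta_n=\sup|\psi_n-(x-a)|\to0$ and optimal outputs $A^n$ for $W_\theta$ with $\mathbb P(A^n\in O)<1-\varepsilon$.

Along a subsequence, $(A^n,X)$ converges in law to some $(A,X)$. For continuous $\phi$, equation (3) gives
$$\mathbb E[\phi(A)(X_i-A_i)]=\lim_n\mathbb E[\phi(A^n)\psi_n(A_i^n,X_i)]=0.$$
So $A=\mathbb E[X\mid A]$.

For any code $Z$, the output under the $n$-th loss is within $\delta_n$ of $\mathbb E[X\mid Z]$ in each coordinate, again by (3). Optimality of $A^n$ therefore gives $\mathbb E[W_\theta(A)]\ge\mathbb E[W_\theta(\mathbb E[X\mid Z])]$. Hence $A$ is optimal under the squared loss. Since $O$ is open,
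$$\liminf_n\mathbb P(A^n\in O)\ge\mathbb P(A\in O)=1,$$
a contradiction. ∎

## E How Much Information Must the Code Keep?

Assume the hypotheses of Theorem 4.3, and put
$$M=\kappa^2\Big(\frac{\kappa^4}2+\frac{1+\Lambda\kappa^2/2}\gamma\Big).$$
Let $\pi$ be any probability measure on $Q$, and let $a=\mathcal D(\pi)$. Choose a set $J$ of $k$ indices with $|\partial_iW(a)|\ge\gamma$, and let $s_i$ be the sign of $\partial_iW(a)$. Define the following functions of $x_i$:
$$U_i=\psi(a_i,x_i),\qquad V_i=\begin{cases}\chi(a_i,x_i)+Ms_iU_i,&i\in J,\\ U_i,&i\notin J.\end{cases}$$

**Lemma E.1 (Splitting).** *Let $|f|\le1$ satisfy $\int f\,d\pi=0$ and $\int fV_j\,d\pi=0$ for all $j$. Then the probability measures $\pi^\pm=(1\pm f)\pi$ satisfy*
$$\frac{W(\mathcal D(\pi^+))+W(\mathcal D(\pi^-))}2-W(a)\ \ge\ \sum_{i\in J}\Big(\int fU_i\,d\pi\Big)^2.$$

*Proof.* Write $\mathcal D(\pi^\pm)=a+t^\pm$. For $i\notin J$ we have $\int U_i\,d\pi^\pm=0$, so $t_i^\pm=0$. For $i\in J$, put
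$$\alpha_i=\int fU_i\,d\pi,\qquad m_i=\int\chi(a_i,x_i)\,d\pi,\qquad\beta_i=\int f\chi(a_i,x_i)\,d\pi=-Ms_i\alpha_i.$$

The number $t_i^\pm$ is the zero of the function $t\mapsto\int\psi(a_i+t,x_i)\,d\pi^\pm$. At $t=0$ this function has value $\pm\alpha_i$ and slope $-(m_i\pm\beta_i)$. Its slope always lies in $[-\kappa,-\kappa^{-1}]$, and its second derivative is bounded by $\kappa$. Hence
$$|t_i^\pm|\le\kappa|\alpha_i|,\qquad\Big|t_i^\pm\mp\frac{\alpha_i}{m_i\pm\beta_i}\Big|\le\frac{\kappa^4}2\alpha_i^2.$$
The average of the two leading terms is
$$\frac12\Big(\frac{\alpha_i}{m_i+\beta_i}-\frac{\alpha_i}{m_i-\beta_i}\Big)=\frac{Ms_i\alpha_i^2}{m_i^2-\beta_i^2},$$
and $0<m_i^2-\beta_i^2\le\kappa^2$. Therefore
$$s_i\,\frac{t_i^++t_i^-}2\ge\Big(\frac M{\kappa^2}-\frac{\kappa^4}2\Big)\alpha_i^2=\frac{1+\Lambda\kappa^2/2}\gamma\,\alpha_i^2.$$
To conclude, average the two inequalities $W(a+t^\pm)\ge W(a)+\nabla W(a)\cdot t^\pm-\frac\Lambda2|t^\pm|^2$. ∎

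Put $\Phi(\pi)=e^{4h(\pi)/k}\in[0,1]$, with $h(\pi)=-\infty$ if $\pi$ has no density.

**Lemma E.2.** *There is $c_1=c_1(\ell,\gamma,\Lambda)>0$ such that every $\pi$ is the average of two probability measures $\pi^\pm$ with*
$$\Delta(\pi)\ge c_1\Phi(\pi)+\frac{\Delta(\pi^+)+\Delta(\pi^-)}2,\qquad\frac{\Phi(\pi^+)+\Phi(\pi^-)}2\ge2^{-4/k}\Phi(\pi).$$

*Proof.* Let $d$ be the largest, over $i\in J$, of the $L^1(\pi)$ distances from $U_i$ to the span of $1,V_1,\dots,V_L$. By the Hahn–Banach theorem, some $f$ as in Lemma E.1 has $\int fU_i\,d\pi=d$ for a maximizing $i$. Since $\int u\,d\pi$ is linear in $\pi$, that lemma gives
$$\Delta(\pi)\ge d^2+\tfrac12\big(\Delta(\pi^+)+\Delta(\pi^-)\big).$$

Next we bound $d$ from below. For $i\in J$ there are functions $F_i=U_i-c_i'-\sum_jB_{ij}V_j$ with $\int|F_i|\,d\pi\le d$. Also
$$\xi U_i+\zeta V_i=(\xi+Ms_i\zeta)\psi+\zeta\chi,\qquad|\xi|\le(1+M)\big(|\xi+Ms_i\zeta|+|\zeta|\big).$$
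By Lemma C.1, the hypothesis of Lemma C.2 therefore holds on $R=Q$, with $C_0$ depending only on $\ell$ and $M$. For any $\eta>d$, Gibbs' inequality gives
$$h(\pi)\le\frac1\eta\sum_{i\in J}\int|F_i|\,d\pi+\log\int_Qe^{-\sum_{i\in J}|F_i|/\eta}dx\le k+\frac k2\log(2C_0^2\eta).$$
Letting $\eta\downarrow d$, we obtain $d^2\ge c_1\Phi(\pi)$ with $c_1=(4e^4C_0^4)^{-1}$.

Finally, $\pi^\pm\le2\pi$ implies $\frac12(h(\pi^+)+h(\pi^-))\ge h(\pi)-\log2$. The second inequality follows by convexity of the exponential. ∎

*Proof of Theorem 4.3.* Start from $\Delta\ge0$ and apply Lemma E.2 inductively. For all $\pi$ and $n$,
$$\Delta(\pi)\ge c_1\Phi(\pi)\sum_{j=0}^{n-1}2^{-4j/k}.$$
Since $1-2^{-4/k}\le(4\log2)/k$, it follows that $\Delta\ge ck\,\Phi$ with $c=c_1/(4\log2)$. By (4) and Jensen's inequality,
$$V-\mathbb E[W(A)]\ge ck\exp\big(4\,\mathbb E[h(\pi_Z)]/k\big).$$
The chain rule for relative entropy gives $\mathbb E[h(\pi_Z)]=h(X)-I(X;Z)$. With at most $K$ codewords, $I(X;Z)\le\log K$. ∎

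## F The Extremal Example

*Proof of Theorem 5.1.* We begin with $L=2$.

*Step 1: the instance.* Let $S$ and $T$ be independent and uniform on $[\frac14,\frac34]$ and $[-\frac14,\frac14]$, and let
$$X=(S+T,\ S-T).$$
Then $X$ is uniform on a square of area $1/2$ inside $Q$.

Fix $\tau>0$ and put $q=\mathbb E[e^{\tau T}]=\mathbb E[e^{-\tau T}]>1$. The function $2(1-b)^2/b$ decreases from $\infty$ to $1$ on $(0,\frac12]$. So there is $b\in(0,\frac12)$ with $2(1-b)^2=bq^2$. Define
$$\rho(z)=\frac{e^{\tau z}+be^{-\tau z}-(1-b)\tau z}{(1+b)\tau^2},\qquad W(a)=e^{3\tau(a_1+a_2)/2}.$$
Then $\rho'(0)=0$, $\rho''>0$, and
$$(\log\rho'')''=\frac{4b\tau^2}{(e^{\tau z}+be^{-\tau z})^2}>0.$$
So the loss is strictly twisted. Also $\rho'(z)=z+O(\tau)$ on $[-1,1]$, uniformly in $b$. We take $\tau$ so small that this error is less than $\delta$.

*Step 2: an upper bound on the value.* Put
$$u(x)=\frac{e^{\tau(2x_1+x_2)}+e^{\tau(x_1+2x_2)}}{8b(1-b)}.$$
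We claim that $\int u\,d\pi\ge W(a)$ whenever $a=\mathcal D(\pi)$. Write
$$r_i=e^{\tau(x_i-a_i)},\qquad P_i=\int r_i\,d\pi,\qquad N_i=\int r_i^{-1}d\pi.$$
Equation (3) reads $P_i=bN_i+1-b$. Hence $P_i\ge2\sqrt{b(1-b)N_i}$. By the Cauchy–Schwarz inequality,
$$\int r_1^2r_2\,d\pi\ge\frac{P_1^2}{N_2},\qquad\int r_1r_2^2\,d\pi\ge\frac{P_2^2}{N_1}.$$
The inequality of arithmetic and geometric means now gives
$$
\begin{aligned}
8b(1-b)\int u\,d\pi&\ge e^{\tau(2a_1+a_2)}\frac{P_1^2}{N_2}+e^{\tau(a_1+2a_2)}\frac{P_2^2}{N_1}\\
&\ge2W(a)\frac{P_1P_2}{\sqrt{N_1N_2}}\ \ge\ 8b(1-b)W(a).
\end{aligned}
$$
This proves the claim. Therefore $V\le\mathbb E[u(X)]$.

*Step 3: the optimal encoder.* Take $Z=S$, and define $\sigma$ by $e^{-\tau\sigma}=\sqrt{2b}$. For the posterior given $S$ and the point $a=(S+\sigma,S+\sigma)$,
$$P_i=q\sqrt{2b}=2(1-b),\qquad N_i=\frac q{\sqrt{2b}}=\frac{1-b}b.$$
These satisfy $P_i=bN_i+1-b$. So the output is $A=(S+\sigma,S+\sigma)$, which lies on the diagonal.

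On the pool, $r_1r_2=2b$. Hence $\int r_1^2r_2\,d\pi_S=\int r_1r_2^2\,d\pi_S=4b(1-b)$, and so $\mathbb E[u(X)\mid S]=W(A)$. By Step 2, this autoencoder is optimal.

*Step 4: finitely many codewords.* Divide $[\frac14,\frac34]$ into $n$ equal intervals, and let $Z$ be the midpoint of the interval containing $S$. Given $Z$, the variable $S-Z$ is centered, bounded by $1/n$, and independent of $T$. By Step 3, $\mathbb E[\rho'(\pm T-\sigma)]=0$. Taylor's formula therefore gives
$$\mathbb E[\rho'(X_i-Z-\sigma)\mid Z]=O(n^{-2}).$$
Thus $A_i=Z+\sigma+O(n^{-2})$. Likewise,
$$\mathbb E[e^{3\tau(S+\sigma)}\mid Z]=e^{3\tau(Z+\sigma)}+O(n^{-2}).$$
So the regret is $O(n^{-2})$.

*Step 5: general $L$.* Take $\lfloor L/2\rfloor$ independent copies of the pair and add their scores. If $L$ is odd, append an independent uniform pixel with score $a_L$. By the remark on independent blocks in Appendix B.1, it is optimal to encode the blocks separately. This proves (i).

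For even $L$, use Step 4 in each pair with $n=\lfloor K^{2/L}\rfloor\ge\frac12K^{2/L}$. This needs at most $K$ codewords and has regret at most $CLK^{-4/L}$.

For the lower bound, all partial derivatives of the score are at least $3\tau/2$. Its Hessian is block diagonal, with norm bounded independently of $L$. Also $h(X)=-\frac L2\log2$. Theorem 4.3 with $k=L$ completes the proof of (ii). ∎

## G Properties of Pools for Smoothed $\ell_1$ Losses

*Proof of Theorem 5.2.* *(i)* Let $a$ be regular. Use the coordinates $y_i=\psi(a_i,x_i)$, which determine $x$. For log-cosh, $\chi(a_i,x_i)=1-\tau^2y_i^2$. For Charbonnier, $\chi(a_i,x_i)^2=(1-\tau^2y_i^2)^3$.

By (10), squared in the second case, every point of $Pool(a)$ satisfies
$$y_i^m=P_i(y),\qquad i=1,\dots,L.$$
Here $m=2$ for log-cosh, $m=6$ for Charbonnier, and each $P_i$ is a polynomial of total degree less than $m$.

Each substitution of $P_i$ for $y_i^m$ lowers the total degree. So, on the pool, every polynomial agrees with a linear combination of the $m^L$ monomials whose exponents are all less than $m$. Polynomials can take arbitrary values on any finite set. Hence the pool has at most $m^L$ points.

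*(ii)* Write $A=\mathcal A(X)$, where $\mathcal A$ is a Borel function of $\mathcal E$. By (i), the Borel set
$$G=\{x:\ p_{\mathcal A(x)}(\{x\})>0\}$$
has full $p$-measure. It meets each level set of $\mathcal E$ in a countable set.

Suppose that $d<L$. Inside the given open set, choose a point where the derivative of $\mathcal E$ has maximal rank $r\le d$. The rank is constant near this point. So, in suitable local $C^1$ coordinates, $\mathcal E$ depends only on the first $r<L$ coordinates. By Fubini's theorem, $G$ is Lebesgue-null near the point. This contradicts $p>0$ there.

*(iii)* By the remark on independent blocks, we may take $u$ to be a sum of one-dimensional prices. We may also take $\lambda_i(b)$ to be the one-dimensional multiplier at $b_i$. The matrix $B^\eta$ of Proposition B.4 is then diagonal, and
$$F_i^\eta=-\tau^2(y_i^2-\sigma_i^2)-B_{ii}^\eta y_i,\qquad\text{where }\ \sigma_i^2=\int y_i^2\,dp_a.$$
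The two roots of this quadratic have product $-\sigma_i^2$. If $\sigma_i>0$, they are real and at least $2\sigma_i$ apart. The set $\{x_i:|F_i^\eta|\le C'\eta\}$ then has length $O(\eta)$.

Now repeat Steps 1 and 2 of the proof of Theorem 4.1 with $J=\{1,\dots,L\}$. This time, cover the square by the diagonal, which is a graph, and by closed rectangles that miss the diagonal. If $i\in J_1$, then $m_E(a)>0$ implies $\sigma_i>0$. So every coordinate of the set in (12) is confined to a set of length $O(\eta)$.

Hence $\mu(B_\eta(a))=O(\eta^L)$ for $\mu$-almost every $a$. The covering argument following (11) shows that $\mu$ is absolutely continuous.

*Attainment of $2^L$.* Take uniform data and the score (1), first with $L=1$. A constant code has output $1/2$. By strict concavity it does better than $A=X$. So an optimal autoencoder has $\mathbb P(A\ne X)>0$, and its pool has two points with positive probability.

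The product of $L$ independent copies of this autoencoder is optimal in dimension $L$. Its pool has $2^L$ points with positive probability. ∎
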